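# Following the Noisy Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood (ML) prediction strategy for a $k$-parameter exponential family generally misses the optimal log loss regret $(k/2)\log n+O(1)$. Kotłowski, Grünwald and de Rooij repaired this by "flattening" the ML distribution with a factor that depends on the current estimate. We ask whether noise can do the same job: draw one outcome from the ML distribution and send it through a channel that knows only the sample size.

For finite outcome spaces we answer the question in every dimension. Suitable channels exist if and only if the family is a product of multinomial families and a family on which the ML strategy is already optimal. In all other cases, every choice of channels loses an additional multiple of $\log n$. On infinite spaces we consider noise of order $1/n$. The only one-parameter families with unrestricted natural parameter for which it works are the normal, Poisson and binomial. Of the six families with quadratic variance function, it works for exactly five.

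## 1 Introduction

A forecaster sees outcomes $x_1,x_2,\ldots$ in turn. Before each one it announces a distribution, and it then pays the negative logarithm of the probability given to that outcome. Its *regret* is its total loss minus that of the best distribution in a model $\mathcal M$. For a $k$-parameter exponential family, the best guarantee on well-behaved sequences is $(k/2)\log n+O(1)$ (Grünwald, 2007).

The simplest strategy, "follow the leader", predicts with the current ML distribution. It usually has the wrong coefficient of $\log n$. Kotłowski, Grünwald and de Rooij (2010) showed that the coefficient is corrected by multiplying the ML density by roughly $1+(q(x)-k)/(2n)$, where $q(x)$ is the squared Mahalanobis distance from $x$ to the current mean. They called the result the *flattened leader*.

In two familiar cases, flattening has a simple meaning. For the Bernoulli model, one draws a bit from the leader and flips it with probability about $1/(2n)$. For the normal model with variance $\sigma^2$, it amounts, to first order, to adding independent noise of variance $\sigma^2/n$. Neither operation requires knowing the leader.

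Is flattening always just noise? More precisely, are there Markov kernels $K_0,K_1,\ldots$, chosen before any data are seen, such that passing the leader through $K_n$ at time $n$ gives optimal regret? Such a correction could be attached to a sampler for the fitted model without access to its parameters. There appears to be ample freedom: the kernels are arbitrary, and they need only reproduce the regret of the flattened leader, not its predictions.

We show that this freedom rarely helps. On a finite outcome space, noise can repair multinomial factors of the model and nothing else (Theorem 13). For the multinomial model, there is a channel that produces the flattened leader exactly. Theorem 15 treats infinite outcome spaces under a restriction on the size of the noise.

**Related Work** Grünwald and de Rooij (2005) computed the redundancy of the ML strategy under misspecification. Grünwald and Kotłowski (2010) extended the lower bound to arbitrary estimators in one-parameter families; see also Kotłowski and Grünwald (2011) and Marsden et al. (2021). These bounds concern predictions inside the model. They do not apply to a noisy leader, which can leave the model. The known general repairs, including flattening and the correction of Komaki (1996), depend on the estimate. To our knowledge, the question of which families admit a fixed channel has not been studied. The classification closest in spirit is that of Bartlett et al. (2013), which concerns horizon independence and yields a different list. The perturbed leader of Kalai and Vempala (2005) adds noise before the leader is selected, whereas ours comes afterwards.

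The channels in our positive examples are classical. They include label smoothing (Szegedy et al., 2016) and a step of the model of Moran (1958). The identities they satisfy are intertwining relations (Rogers & Pitman, 1981; see Miclo & Patie, 2019, for the Poisson case). Our main contribution is the converse. Its proof produces vectors of the kind known as roots or column vectors of a polytope (Demazure, 1970; Bruns & Gubeladze, 1999), whose connection with products of simplices is familiar in toric geometry (Nill, 2006).

Section 2 fixes notation. Section 3 derives an identity that must hold if noise is to succeed. Section 4 treats the multinomial model, and Section 5 solves the identity. Section 6 turns to infinite outcome spaces, and Section 7 concludes.

## 2 Notation and Definitions

**Definition 1 (Exponential family)** *Let $h$ be a measure whose closed support $\mathcal X$ affinely spans $\mathbb R^k$. Put $Z(\theta)=\int e^{\theta\cdot x}h(dx)$ and assume that $\Theta_{\rm nat}=\{\theta:Z(\theta)<\infty\}$ is nonempty and open. The family $\mathcal M$ consists of the distributions $P_\theta(dx)=e^{\theta\cdot x}h(dx)/Z(\theta)$.*

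The mean $\mu=\nabla\log Z(\theta)$ ranges diffeomorphically over $\Theta_{\rm mean}$, the interior of the convex hull of $\mathcal X$ (Barndorff-Nielsen, 1978). We index by $\theta$ or $\mu$ as convenient. The covariance matrix is $V=\nabla^2\log Z$, and $I=V^{-1}=\partial\theta/\partial\mu$. Families related by an invertible affine map of the outcomes are identified. The *product* of two families consists of all products of their members.

Let $q_\mu(x)=(x-\mu)^TI(\mu)(x-\mu)$, so that $E_\mu q_\mu(X)=k$. If $b(x)$ lists a basis of the affine functions and $G=E_\mu[b(X)b(X)^T]$, then
$$1+q_\mu(x)=b(x)^TG^{-1}b(x)=\max_{f\ne0\text{ affine}}\frac{f(x)^2}{E_\mu f(X)^2}.\tag{1}$$

For functions on $\mathcal X$, we write $f\equiv g$ if $f-g$ is the restriction of an affine function. A *relation* is a finitely supported $a:\mathcal X\to\mathbb R$ with $\sum a(x)=0$ and $\sum a(x)x=0$. Thus $f\equiv g$ if and only if $\langle a,f-g\rangle=0$ for all relations $a$.

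**Definition 2 (Regret and optimality)** *The regret of a strategy $U$ is*
$$\mathcal R(U;x^n)=-\sum_{t=0}^{n-1}\log U(x_{t+1}\mid x^t)+\sup_\mu\sum_{t=1}^n\log P_\mu(x_t).$$
*A sequence is* ineccsi *if its averages eventually stay in a compact subset of $\Theta_{\rm mean}$. We call $U$* optimal *if $\mathcal R(U;x^n)=\frac k2\log n+O(1)$ on every bounded ineccsi sequence.*

**Definition 3 (ML and flattened ML strategies)** *Fix $x_0\in\Theta_{\rm mean}$ and $n_0>0$. The* leader *at time $t$ is $\mu_t=(n_0x_0+\sum_{i=1}^t x_i)/(n_0+t)$. The ML strategy predicts with $P_{\mu_t}$. The flattened ML strategy predicts with*
$$P_{\mu_t}(x)\left(1+\frac{q_{\mu_t}(x)-k}{2(t+n_0)+k}\right).$$

**Theorem 4 (Kotłowski et al., 2010, Theorem 11)** *The flattened ML strategy is optimal.*

Comparing any strategy $U$ with the flattened one gives, on every bounded ineccsi sequence,
$$\mathcal R(U;x^n)=\frac k2\log n+\sum_{t=1}^{n-1}\frac{q_{\mu_t}(x_{t+1})-k}{2t}-\sum_{t=0}^{n-1}\log\frac{U(x_{t+1}\mid x^t)}{P_{\mu_t}(x_{t+1})}+O(1).\tag{2}$$
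Suppose the outcomes are i.i.d. from a finitely supported distribution $R$ with mean $\nu\in\Theta_{\rm mean}$. Then the sequence is almost surely ineccsi. The strong law and summation by parts give
$$\sum_{t=1}^{n-1}\frac{q_{\mu_t}(X_{t+1})-k}{2t}=\tfrac12\bigl(E_Rq_\nu-k+o(1)\bigr)\log n\quad\text{a.s.}\tag{3}$$

**Definition 5 (Noisy ML strategy)** *Given Markov kernels $K_0,K_1,\ldots$ on $\mathcal X$ that do not depend on the data, the* noisy ML strategy *predicts at time $t$ with $P_{\mu_t}K_t=\int P_{\mu_t}(dy)K_t(y,\cdot)$.*

## 3 Optimal Noise Must Imitate Flattening

In Sections 3–5, $\mathcal X$ is finite. We first set aside the families that need no repair. Call $\mathcal M$ *plain* if $q_\mu\equiv0$ for every $\mu$. Since $q$ is additive over factors, products of plain families are plain. The categorical model is plain. So is the model of all positive Markov chains $(y_1,y_2,y_3)$ on a finite set, where
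$$q=1/P(y_1,y_2)+1/P(y_2,y_3)-1/P(y_2)-1$$
is affine in the indicators of adjacent pairs.

**Proposition 1** *The ML strategy is optimal if and only if $\mathcal M$ is plain.*

**Proof:** If $\mathcal M$ is plain, then $q_\mu(x)-k=b(\mu)\cdot(x-\mu)$ for some vector $b(\mu)$. Taking covariances with $X$ gives
$$Vb=\operatorname{Cov}(X,q_\mu(X))=\nabla_\theta\log\det V,$$
so $b=\nabla_\mu\log\det V$. Since $\mu_{t+1}-\mu_t=(x_{t+1}-\mu_t)/(t+1+n_0)$, the first sum in (2) telescopes up to errors $O(t^{-2})$. It is therefore bounded.

Otherwise there are $\nu$ and a relation $a$ with $\langle a,q_\nu\rangle>0$. Scale $a$ so that $R=P_\nu+a$ is a distribution, and apply (3). ■

For a matrix $L$, put $g_L(x,\mu)=(P_\mu L)(x)/P_\mu(x)$. In the natural parameter,
$$g_L(x,\theta)=\sum_{y}L(y,x)\frac{h(y)}{h(x)}e^{\theta\cdot(y-x)}.$$
A channel $K$ multiplies the leader's density by $1+g_{K-\mathrm{Id}}$. This suggests the following condition.

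**Definition 6 (Jump condition)** *The family satisfies the* jump condition *if there are functions $r_z:\mathcal X\to\mathbb R$, for $z\in\mathcal X-\mathcal X$, such that $r_z\ge0$ for $z\ne0$, $r_z(x)=0$ unless $x+z\in\mathcal X$, and*
$$q_\theta\equiv\sum_z e^{\theta\cdot z}r_z\qquad\text{for every }\theta.\tag{4}$$

The next lemma assumes no convergence or regularity of the channels.

**Lemma 7** *If the jump condition fails, there is an $\varepsilon>0$, depending only on $\mathcal M$, such that every noisy ML strategy has $\limsup_n\mathcal R/\log n\ge k/2+\varepsilon$ on some ineccsi sequence.*

**Proof:** Call $L$ a *generator* if it has nonnegative off-diagonal entries and zero row sums. As $L$ ranges over generators, the functions $(a,\nu)\mapsto\langle a,g_L(\cdot,\nu)\rangle$ of a relation and a mean form a finitely generated cone. By assumption, $(a,\nu)\mapsto\langle a,q_\nu\rangle$ lies outside this cone.

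Point evaluations span the dual of any finite-dimensional function space. Farkas' lemma therefore provides pairs $(a_j,\nu_j)$, $j=1,\ldots,\ell$, with
$$\sum_j\langle a_j,q_{\nu_j}\rangle>0,\qquad \sum_j\langle a_j,g_L(\cdot,\nu_j)\rangle\le0\quad\text{for all generators }L.\tag{5}$$
Scale the $a_j$ by a common positive factor so that every $R_j=P_{\nu_j}+a_j$ is a strictly positive distribution. Its mean is $\nu_j$. By adding pairs with $a_j=0$, we may also assume that the $P_{\nu_j}$ span $\mathbb R^{\mathcal X}$. This is possible because distinct exponentials are linearly independent.

Now fix the channels. Put $L_t=K_t-\mathrm{Id}$, $\delta_t=\|L_t\|$ and $A_n=\sum_{1\le t<n}\delta_t^2$. Take a compact convex $\Theta_0\subset\Theta_{\rm mean}$ with all $\nu_j$ in its interior. On $\Theta_0$ we have $-1\le g_{L_t}\le C$, so for some $c>0$,
$$\log(1+g_{L_t})\le f_t:=g_{L_t}-c\,g_{L_t}^2.$$
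The function $f_t$ and its first two derivatives in $\mu$ are $O(\delta_t)$ on $\Theta_0$. Draw the outcomes i.i.d. from $R_j$. Almost surely, for all but finitely many $t$, we have $\mu_t\in\Theta_0$ and
$$f_t(X_{t+1},\mu_t)\le f_t(X_{t+1},\nu_j)+\nabla f_t(X_{t+1},\nu_j)\cdot(\mu_t-\nu_j)+C\delta_t\|\mu_t-\nu_j\|^2.$$
We sum each of the three terms on the right over $1\le t<n$.

- The first sum has variance $O(A_n)$.
- In the second, replacing each gradient by its mean $w_t$ leaves a martingale error of variance $O(A_n)$. Up to $O(\sum\delta_t/t)=O(\sqrt{A_n})$, what remains is
$$\sum_{i=1}^{n-1}(X_i-\nu_j)\cdot\sum_{t=i}^{n-1}\frac{w_t}{t+n_0}.$$
This has mean zero and variance $O(A_n)$, by the dual Hardy inequality $\sum_i(\sum_{t\ge i}\delta_t/t)^2\le4\sum_t\delta_t^2$.
- The third sum is nonnegative, with expectation $O(\sum\delta_t/t)=O(\sqrt{A_n})$.

Hence the second sum in (2) is at most
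$$\sum_{1\le t<n}E_{R_j}f_t(X,\nu_j)+O_P(1+\sqrt{A_n}).$$
We have $E_{R_j}g_{L_t}(X,\nu_j)=\langle a_j,g_{L_t}(\cdot,\nu_j)\rangle$. By (5) and the spanning property, there are $c',c''>0$ with
$$\sum_jE_{R_j}f_t(X,\nu_j)\le-c'\sum_j\|P_{\nu_j}L_t\|^2\le-c''\delta_t^2.$$
Draw one sequence from each $R_j$. Their second sums in (2) total at most $-c''A_n+O_P(1+\sqrt{A_n})\le O_P(1)$. By (3), their average regret is at least $(k/2+\varepsilon)\log n-o_P(\log n)$, where $\varepsilon=\frac1{2\ell}\sum_j\langle a_j,q_{\nu_j}\rangle$. Along a subsequence of times the error is $o(\log n)$ almost surely, so one of the $\ell$ sequences has the stated property. ■

The lemma remains true if the leader is replaced by any estimator $\mu_t+d_t$ with $\|d_t\|\le C/t$. This changes $f_t$ by $O(\delta_t/t)$. It changes the log density of $X_{t+1}$ by
$$d_t^TI(\nu_j)(X_{t+1}-\nu_j)+O\bigl(\|\mu_t-\nu_j\|/t+t^{-2}\bigr),$$
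whose sum converges almost surely.

## 4 Example: the Multinomial Model

Let $x=(x_1,\ldots,x_m)$ count the results of $N$ trials with probabilities $p_1,\ldots,p_m$. Here $k=m-1$ and $q(x)=\sum_i x_i^2/(Np_i)-N$. Define a generator by
$$L(y,\,y+e_i-e_j)=y_j(y_i+1)/N,\qquad i\ne j.$$
The total rate out of $x$ is $N+k-\sum_ix_i^2/N$. Since $P(x-e_i+e_j)/P(x)=x_ip_j/((x_j+1)p_i)$,
$$g_L(x)=\sum_{i\ne j}\frac{x_i^2p_j}{Np_i}-N-k+\sum_i\frac{x_i^2}N=q(x)-k.$$
Thus $K_t=\mathrm{Id}+L/(2(t+n_0)+k)$ turns every leader into its flattened version. It is a Markov kernel once $2(t+n_0)\ge N$, and we use the identity until then. The resulting noisy ML strategy is optimal.

In words: with probability $(N+k)/(2(t+n_0)+k)$, erase a random trial and redraw it by Laplace's rule of succession from the other $N-1$ trials. For $N=1$ this is label smoothing.

The example is fragile. Give the outcomes $0,1,2$ the weights $1,c,1$, and put $u=e^\theta$. Then
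$$\frac1V=\frac{(1+cu+u^2)^2}{u(c+4u+cu^2)}.$$
The jump condition requires this to be a Laurent polynomial in $u$. That happens only for the binomial value $c=2$.

## 5 Noise Helps Only on Multinomial Factors

Throughout Lemmas 8–12 we assume the jump condition. Let $Q$ be the convex hull of $\mathcal X$. For an affine function $\lambda$, write $\bar\lambda$ for its linear part, also regarded as a vector. Conditioning on a face $F$ of $Q$ gives an exponential family in the affine span of $F$, the *face family*, with its own function $q^F$.

**Lemma 8** *Let $\lambda$ be affine, nonnegative on $Q$, and zero there exactly on $F$. Then $q_{\theta-s\bar\lambda}(x)\to q^F_\theta(x)$ for $x\in\mathcal X\cap F$ as $s\to\infty$. The face family satisfies the jump condition.*

**Proof:** The distributions $P_{\theta-s\bar\lambda}$ converge to $P_\theta(\cdot\mid F)$, and all have this same conditional distribution on $F$. By (1), $1+q\le(1+q^F)/P(F)$ on $F$. Extending a maximizing affine function from $F$ to $\mathbb R^k$ gives the matching lower bound.

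If $x\in F$ and $r_z(x)\ne0$, then $\bar\lambda(z)\ge0$, with equality only if $x+z\in F$. We may therefore restrict (4) to $F$ and pass to the limit. ■

From now on we identify each facet with the affine function $\lambda$ that vanishes on it, is nonnegative on $Q$, and has smallest positive value $1$ on $\mathcal X$. Its *width* is $\max_Q\lambda$. Put
$$Z_j(\theta)=\sum_{\lambda(x)=j}h(x)e^{\theta\cdot x},\qquad \Phi=Z_0/Z_1.$$

**Lemma 9** *For every facet $\lambda$:*

*(a) $\lambda(\mathcal X)=\{0,1,\ldots,w\}$, where $w$ is the width.*

*(b) If $r_z\ne0$ and $\bar\lambda(z)<0$, then $\bar\lambda(z)=-1$.*

*(c) If $w=1$, then $r_z$ is affine whenever $\bar\lambda(z)=-1$. If $w\ge2$, then $\Phi=\sum c_ze^{\theta\cdot z}$, summed over $z\in\mathcal X-\mathcal X$ with $\bar\lambda(z)=-1$, and for each such $z$,*
$$r_z=c_z\lambda(\lambda-1)+\beta_z\lambda,\qquad\beta_z\ge0.$$

**Proof:** In (1), use $k$ affine functions that form a basis on the facet, together with $e^{s/2}\lambda$. Under $P_{\theta-s\bar\lambda}$, their Gram matrix converges to an invertible block diagonal matrix whose last entry is $Z_1/Z_0$. Hence
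$$e^{-s}q_{\theta-s\bar\lambda}\to\Phi(\theta)\lambda^2.$$
At the same parameter, the right side of (4) is $\sum_d e^{ds}T_d$, where $T_d=\sum_{\bar\lambda(z)=-d}e^{\theta\cdot z}r_z$. Note that $T_d(x)=0$ when $\lambda(x)<d$.

Suppose the largest $d$ with $T_d\ne0$ exceeds $1$. Dividing by $e^{ds}$ shows that $T_d$ is affine. It vanishes on levels $0$ and $1$, which affinely span $\mathbb R^k$, so it is zero, a contradiction. By nonnegativity, $r_z=0$ whenever $\bar\lambda(z)<-1$.

Dividing by $e^s$ now gives $T_1\equiv\Phi\lambda^2$. Both sides vanish on the facet, so their difference is a multiple of $\lambda$. For a fixed outcome $y$ on level $1$, we obtain
$$T_1=\Phi\,\lambda(\lambda-1)+T_1(y)\lambda.\tag{6}$$
If $\lambda(x)>1$, then $T_1(x)>0$, so level $\lambda(x)-1$ is occupied. This proves (a), and (b) follows.

If $w\ge2$, evaluating (6) on level $2$ shows that $\Phi$ is a sum of the stated form. For either width, comparing coefficients of the exponentials in (6) proves (c). ■

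Since $Q$ is bounded, every $z\ne0$ is negative under some $\bar\lambda$ and positive under another. Lemma 9 thus describes every $r_z$ with $z\ne0$.

**Lemma 10** *If $k=1$, the family is binomial.*

**Proof:** By Lemma 9 we may take $\mathcal X=\{0,\ldots,N\}$, and only $z\in\{-1,0,1\}$ occur in (4). The case $N=1$ is trivial. For $N\ge2$, a second difference of (4) shows that $u/V$ is a polynomial of degree at most two in $u=e^\theta$. But $V=(u\,d/du)^2\log Z$ has a double pole at every root of the polynomial $Z$. So $Z$ has just one distinct root. ■

**Lemma 11** *If some facet has width at least two, then $\mathcal M$ is the product of a multinomial family of positive dimension and a face family.*

**Proof:** *Step 1: roots.* Call a facet *wide* if its width is at least two. For a wide facet $\lambda$, let $B$ be the convex hull of $\{z:c_z\ne0\}$, and call the vertices of $B$ the *roots* of $\lambda$. Since $\Phi>0$, every root has $c_z>0$. Since $Z_0=\Phi Z_1$, the convex hull of level $0$ is the Minkowski sum of $B$ and the convex hull of level $1$.

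Let $z$ be a root and $x\in\mathcal X$. If $\lambda(x)\ge2$, then $r_z(x)>0$, so $x+z\in\mathcal X$. If $\lambda(x)=1$, then $x+z\in Q$. Consequently,
$$x+\lambda(x)z\in Q\qquad\text{for all }x\in\mathcal X.\tag{7}$$
Let $\lambda'$ be another facet. Applying (7) with $\lambda'(x)=0<\lambda(x)$ shows that the integer $\bar\lambda'(z)$ is nonnegative. If it is positive, draw an arrow $\lambda\to\lambda'$. In that case, applying (7) with $\lambda(x)\ge2$ shows that $\lambda'$ is wide.

Every wide facet has an outgoing arrow. So there is a strongly connected set $\{\lambda_1,\ldots,\lambda_m\}$ of wide facets, with $m\ge2$, that no arrow leaves.

Take any arrow in this set and any root that produces it. Complete the arrow to a simple cycle and add up the corresponding roots. On this sum, each facet of the cycle receives one contribution $-1$ and one contribution of at least $1$. All other contributions to any facet are nonnegative. Every $\bar\lambda$ is therefore nonnegative on the sum, so the sum is zero and all these inequalities are equalities.

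Thus each root of $\lambda_i$ is a vector $z_{ij}$ that decreases $\lambda_i$ by one, increases one $\lambda_j$ by one, and preserves all other facets. Adding along paths defines $z_{ij}$ for all $i\ne j$.

Write $\Phi_i$ for the function $\Phi$ of $\lambda_i$. Its exponents are convex combinations of the $z_{ij}$ on which all $\bar\lambda_j$ are integers, so they are all roots. Hence
$$\Phi_i=\sum_{j\ne i}c_{ij}e^{\theta\cdot z_{ij}},$$
where $c_{ij}\ge0$, with strict inequality exactly when $\lambda_i\to\lambda_j$. Extend $h$ by zero outside $\mathcal X$. The identity $Z_0=\Phi_iZ_1$ then reads
$$h(y)=\sum_{j\ne i}c_{ij}h(y-z_{ij})\qquad\text{whenever }\lambda_i(y)=0.\tag{8}$$

*Step 2: the outcome space is a product.* Let $W$ be the span of the $z_{ij}$, and let $Q'$ be the image of $Q$ in $\mathbb R^k/W$. The function $S=\sum_i\lambda_i$ and all facets other than $\lambda_1,\ldots,\lambda_m$ are constant along $W$. Each fiber of $Q\to Q'$ is therefore a simplex, with coordinates $\lambda_i\ge0$ summing to $S$.

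If $x\in\mathcal X$, $\lambda_i(x)\ge1$ and $\lambda_i\to\lambda_j$, then $x+z_{ij}\in\mathcal X$. On levels at least two this was shown in Step 1, and on level one it follows from (8). By strong connectivity, a fiber that meets $\mathcal X$ meets it in exactly the points with integer coordinates $\lambda_i$.

At the vertex $y$ of such a fiber where $\lambda_j=S$, equation (8) reduces to
$$h(y)=c_{ij}h(y-z_{ij}).\tag{9}$$
In particular, $S\ge1$ and all $c_{ij}>0$.

The fiber over a vertex of $Q'$ is a face of $Q$. Encode its weights by the homogeneous polynomial $H(u)=\sum_xh(x)\prod_iu_i^{\lambda_i(x)}$. By Lemmas 8 and 10, each of its edges carries a binomial family. So when all variables except $u_i,u_j$ are zero, $H$ is proportional to $(u_i+\gamma_{ij}u_j)^S$, with $\gamma_{ij}\gamma_{ji}=1$.

Equation (9) gives $c_{ij}=\gamma_{ij}/S$, and therefore $S^2=1/(c_{ij}c_{ji})$. The affine function $S$ thus takes the same value at every vertex of $Q'$. It is a constant $N$, and $N\ge2$ because $\lambda_1$ is wide. In the coordinates
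$$v=(\lambda_1,\ldots,\lambda_{m-1}),\qquad x'=x\bmod W,$$
the set $\mathcal X$ is the product of the outcome space of $N$ multinomial trials and a set $\mathcal X'$.

For distinct $i,j,l$, equation (8) shows that $c_{ij}u_j+c_{il}u_l$ divides $(u_j+\gamma_{jl}u_l)^N$. Hence $\gamma_{il}=\gamma_{ij}\gamma_{jl}$, and we can write $c_{ij}=b_j/(Nb_i)$ with all $b_i>0$.

*Step 3: the family is a product.* Split $\theta=(\eta,\theta')$ and $\mu=(\mu_v,\mu')$ according to these coordinates. Put $u_i=e^{\eta_i}$ for $i<m$, and $u_m=1$. Compare $\mathcal M$ with the multinomial family having partition function $Z^0(\eta)=(\sum_i b_iu_i)^N$. Its inverse covariance $I^0$ satisfies
$$z_{ij}^TI^0z_{ij}=\frac1{Np_i}+\frac1{Np_j}=\Phi_i+\Phi_j+\frac2N.$$

Choose an edge in direction $z_{ij}$ over a vertex of $Q'$. Take the second difference of (4) at three consecutive outcomes on it. By Lemma 9, $r_z$ is affine on this edge unless $z=0$ or $z$ is a root of $\lambda_i$ or $\lambda_j$. We obtain
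$$z_{ij}^TI(\theta)z_{ij}=\Phi_i+\Phi_j+\text{constant}.$$
Now move $\theta$ toward the edge as in Lemma 8. Then $\Phi_i+\Phi_j$ tends to $c_{ij}u_j/u_i+c_{ji}u_i/u_j$. The left side tends to the inverse variance of the binomial family on the edge, which is this same expression plus $2/N$. The constant is therefore $2/N$.

A quadratic form on $W$ is determined by its values at the $z_{ij}$. So the $(v,v)$ block of $I(\theta)$ is $I^0(\eta)$. That is, at fixed $\mu'$,
$$\frac{\partial\eta}{\partial\mu_v}=\bigl(\nabla^2\log Z^0(\eta)\bigr)^{-1}.$$
It follows that $\nabla\log Z^0(\eta)-\mu_v$ does not depend on $\mu_v$. The vector $\mu_v$ ranges over a whole open simplex, and $\nabla\log Z^0(\eta)$ lies in that same simplex. A translation that maps a nonempty bounded set into itself is zero. Hence $\nabla_\eta\log Z=\nabla\log Z^0(\eta)$, which gives $Z(\theta)=Z^0(\eta)Z'(\theta')$.

The second factor is the face family obtained by fixing $v$ at a vertex. ■

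**Lemma 12** *If all facets have width one, then $\mathcal M$ is plain or is a product of two face families of smaller dimension.*

**Proof:** By Lemma 9, $q_\theta\equiv r_0$ for every $\theta$. The case $k=1$ is trivial, so let $k\ge2$.

Use $k$ facets with independent linear parts as coordinates. Then $\mathcal X\subseteq\{0,1\}^k$, and $Z$ is a polynomial of degree one in each $u_i=e^{\theta_i}$. If $Z$ is reducible over $\mathbb R$, its factors involve disjoint sets of variables, which gives the required product.

Suppose that $Z$ is irreducible. Write $x=(y,\lambda)$, $\theta=(\eta,\theta_k)$ and $Z=H_0+u_kH_1$. The polynomials $H_0,H_1$ are coprime. Let $m_j(\eta)$ and $V_j(\eta)$ be the conditional mean and covariance of $y$ given $\lambda=j$. The matrix $V_0$ is invertible because $\{\lambda=0\}$ is a facet.

With $\eta$ fixed, $p=P(\lambda=1)$ ranges over $(0,1)$. The affine function $\xi=y-m_0-\lambda(m_1-m_0)$ is centered and uncorrelated with $\lambda$. Therefore
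$$q_\theta=\frac{(\lambda-p)^2}{p(1-p)}+\xi^T\bigl(V_0+p(V_1-V_0)\bigr)^{-1}\xi.$$
The first term is affine on $\mathcal X$. Modulo affine functions, the second is thus a rational function of $p$ that constantly equals $r_0$. If $V_1-V_0$ is invertible for some $\eta$, letting $p\to\infty$ in this rational identity gives $r_0\equiv0$. Then $\mathcal M$ is plain.

It remains to rule out that $V_1-V_0$, the Hessian of $\varphi=\log(H_1/H_0)$ in $\eta$, is everywhere singular. We use the classical fact that the level sets of a gradient map of constant rank are locally affine (Hartman & Nirenberg, 1959). Indeed, the tangent space of a level set is the kernel of the Hessian. This is the orthogonal complement of the tangent space of the image of the gradient map, so it is constant along the level set.

Hence, for each $\eta$ in some open set, there are $f\ne0$ and $\alpha$ such that
$$\varphi(\eta+sf)=\varphi(\eta)+\alpha s.\tag{10}$$
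This holds first for small $s$, and then for all $s$ by analyticity. In terms of moment generating functions, (10) says that $f\cdot y-\alpha\lambda$ has the same conditional law given $\lambda=0$ as given $\lambda=1$.

That property depends on $(f,\alpha)$ only through the partition of $\mathcal X$ into level sets of $f\cdot y-\alpha\lambda$. There are finitely many partitions, and for each one the property is a system of analytic equations in $\eta$. So a single pair $(f,\alpha)$, with $f\ne0$, satisfies (10) for every $\eta$. Then
$$H_1(\eta+f)H_0(\eta)=e^\alpha H_0(\eta+f)H_1(\eta).$$
By coprimality, $H_0(\eta)$ divides $H_0(\eta+f)$ as a polynomial in $u$. They have the same degree, so they are proportional. Thus $f\cdot y$ is constant on the facet $\{\lambda=0\}$, contradicting $f\ne0$. ■

**Theorem 13** *For an exponential family on a finite outcome space, the following are equivalent.*

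1. *Some noisy ML strategy is optimal.*
2. *The jump condition holds.*
3. *The family is a product of multinomial families and a family on which the ML strategy is optimal. Either kind of factor may be absent.*

*If these conditions fail, there is an $\varepsilon>0$ such that every noisy ML strategy has $\limsup_n\mathcal R/\log n\ge k/2+\varepsilon$ on some ineccsi sequence.*

**Proof:** Lemma 7 gives $1\Rightarrow2$ and the last assertion. Induction on $k$ using Lemmas 8, 11 and 12, followed by Proposition 1, gives $2\Rightarrow3$. For $3\Rightarrow1$, apply the channel of Section 4 independently to each multinomial factor and leave the remaining factor alone. Both regret and dimension add over factors. ■

## 6 Infinite Outcome Spaces

For general $\mathcal X$, regret on individual sequences requires a choice of density. If $P_\theta K_t$ has a density with respect to $P_\theta$, then Bayes' rule provides a version of the form
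$$1+g_t(x,\theta)=\int e^{\theta\cdot(y-x)}M_t(x,dy),\tag{11}$$
where $M_t(x,\cdot)$ is a positive measure on $\mathcal X$. We always use such a version.

Call the noise *light* if $\sup_t t|g_t(x,\theta)|<\infty$ for every $x$ and $\theta$. The flattening factor itself has this order. By absorbing a tilt into $h$, we may assume $0\in\Theta_{\rm nat}$.

**Lemma 14** *Suppose a noisy ML strategy with light noise is optimal. Fix a countable dense set $\mathcal X_0\subseteq\mathcal X$ and a vector $\omega\ne0$. There are convex functions $F_x$ on $\Theta_{\rm nat}$, for $x\in\mathcal X_0$, such that $x\mapsto q_\theta(x)-F_x(\theta)$ is affine on $\mathcal X_0$ for each $\theta$, and*
$$\frac{d^2}{ds^2}F_x(s\omega)=\int e^{sz}\rho_x(dz)$$
*for a positive measure $\rho_x$ supported on the closure of $\omega\cdot(\mathcal X-x)$.*

**Proof:** The functions $tg_t(x,\cdot)$ are convex and pointwise bounded. They are therefore locally bounded and locally Lipschitz, uniformly in $t$. Along a subsequence, the functions
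$$F_x^n=\frac2{\log n}\sum_{1\le t<n}g_t(x,\cdot)$$
converge locally uniformly to limits $F_x$, simultaneously for all $x\in\mathcal X_0$.

Let $R$ be finitely supported on $\mathcal X_0$, with mean $\mu(\theta)$. Under i.i.d. sampling from $R$, the second sum in (2) is almost surely $\frac12(E_RF_X^n(\theta)+o(1))\log n$. Indeed, linearizing the logarithm and replacing $\mu_t$ by its limit cost $o(1/t)$ per step, and the centered terms have summable variances. Optimality and (3) now give
$$E_R[q_\theta(X)-F_X(\theta)]=k.$$
The point $\mu(\theta)$ is interior to the convex hull of $\mathcal X_0$. So, given a relation $a$ on $\mathcal X_0$, we can choose $R$ positive on its support. Applying the last identity to $R$ and to $R+\epsilon a$, for small $\epsilon$, proves the first claim.

By (11), the second derivative of $F_x^n(s\omega)$ is the Laplace transform of a positive measure with the stated support. These transforms are convex and have uniformly bounded integrals over each compact interval, so they are locally uniformly bounded. Along a further subsequence, the measures converge weakly and their transforms converge locally uniformly. This gives $\rho_x$. ■

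**Theorem 15** *Say that $\mathcal M$* admits light noise *if some noisy ML strategy with light noise is optimal.*

*(a) In any dimension, no family with bounded support and a Lebesgue density admits light noise.*

*(b) If $k=1$, $\mathcal X$ is unbounded and $\mathcal M$ admits light noise, then $(1/V)''$, as a function of $\theta$, is the Laplace transform of a positive measure.*

*(c) Of the six families with quadratic variance function (Morris, 1982), the normal, Poisson, binomial, negative binomial and gamma families admit light noise. The generalized hyperbolic secant family does not.*

*(d) If $k=1$ and $\Theta_{\rm nat}=\mathbb R$, then $\mathcal M$ admits light noise if and only if it is normal, Poisson or binomial.*

**Proof:** (a) Suppose the family admits light noise. The points of $\mathcal X_0$ in any neighborhood of a point of $\mathcal X$ lie on no common quadric. By Lemma 14, each entry of $I(\theta)$ is therefore a fixed finite linear combination of functions $F_x(\theta)$ with $x$ in that neighborhood.

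The second derivative of each entry of $I(s\omega)$ is thus the Laplace transform of a signed measure. Taking small neighborhoods of a minimizer and of a maximizer of $\omega\cdot x$ shows, by uniqueness of transforms, that this measure is supported at $0$. So $I(s\omega)$ is polynomial in $s$, and $(\log Z(s\omega))''$ is rational.

The entire function $Z(s\omega)$ then has finitely many zeros. Being of exponential type, it is a polynomial times an exponential, whose exponent is real since $Z>0$ on the real axis. Boundedness on the imaginary axis makes the polynomial constant. Then $\omega\cdot X$ is constant, a contradiction.

(b) Let $k=1$ and $\omega=1$. For any three distinct points of $\mathcal X_0$, Lemma 14 says that $1/V$ is the second divided difference of $F_x$. Hence $(1/V)''$ is the Laplace transform of the signed measure
$$\alpha=\sum_{i=1}^3\frac{\rho_{x_i}}{\prod_{j\ne i}(x_i-x_j)},\tag{12}$$
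which cannot depend on the triple. If $\mathcal X$ is unbounded, let $|x_3|\to\infty$. The first two terms tend to zero and the third is nonnegative, so $\alpha\ge0$.

(c) For the generalized hyperbolic secant family, $1/V$ is proportional to $\cos^2\theta$ on $(-\pi/2,\pi/2)$. This is not convex, so (b) excludes it. The binomial was treated in Section 4.

For the others, by (2) it suffices to obtain $g_t=(q-1)/(2t)+O(t^{-2})$, uniformly on compact sets of outcomes and parameters. Take $K_0=\mathrm{Id}$, and for $t\ge1$ use the following channels.

- *Normal with variance $\sigma^2$.* Add independent $\mathcal N(0,\sigma^2/t)$ noise. The expansion follows from the normal density.
- *Gamma with shape $r$.* Multiply by $e^Y$, where $Y\sim\mathcal N(1/(2rt),1/(rt))$. The density ratio is $E\exp(-rY-rx(e^{-Y}-1)/\mu)$. Its expansion has the required form, with $q=r(x/\mu-1)^2$.
- *Poisson and negative binomial with shape $r$.* Let $L$ jump from $y$ to $y+1$ and $y-1$ at rates $y+1$ and $y$ in the Poisson case. In the negative binomial case use the rates $(y+1)(y+r)/r$ and $y(y+r-1)/r$. Substitution gives $g_L=q-1$ in both cases. Use $\mathrm{Id}+L/(2t)$ at states with total rate at most $t$, and leave the other states unchanged.

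(d) Sufficiency follows from (c). For necessity, we may assume that $\mathcal X$ has at least three points. We determine the measure $\alpha$ of (12) on $(-\infty,0)$, in three cases.

If $\mathcal X$ is unbounded below, then $\alpha\ge0$. Any mass on $(-\infty,0)$ would make $V$ decay exponentially as $\theta\to-\infty$. The mean would then be bounded below, which is false. So $\alpha$ vanishes there.

If $\mathcal X$ has a minimum that is not isolated, take triples approaching it in (12). Again $\alpha$ vanishes on $(-\infty,0)$.

If the minimum is isolated, translate it to $0$ and let $d$ be the next point of $\mathcal X$. Choose $\mathcal X_0$ to contain both. For $x\in\mathcal X_0$ with $x>d$,
$$F_x=\frac{x(x-d)}V+\frac xdF_d-\left(\frac xd-1\right)F_0.$$
As $\theta\to-\infty$, we have $1/V=e^{d|\theta|+o(|\theta|)}$. Convexity and the supports of $\rho_0,\rho_d$ give $F_0=O(\theta^2)$ and $-O(|\theta|)\le F_d\le O(e^{d|\theta|})$. Hence $F_x=e^{d|\theta|+o(|\theta|)}$, so the leftmost point of the support of $\rho_x$ is $-d$. In particular, $x-d\in\mathcal X$. By density this holds for every $x>d$ in $\mathcal X$. Thus $\mathcal X=\{0,d,2d,\ldots\}$, finite or infinite, and the part of $\alpha$ on $(-\infty,0)$ is concentrated at $-d$.

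The same reasoning applies on $(0,\infty)$. Consequently,
$$1/V=c_-e^{-d\theta}+c_+e^{d\theta}+p(\theta),$$
where $p$ is a real polynomial of degree at most two. An exponential term occurs only if $\mathcal X$ is an arithmetic progression of span $d$ with an endpoint on the corresponding side. For such a progression, $V$ has period $2\pi i/d$, so $p$ is constant.

Finally, $V=(\log Z)''$ is meromorphic on $\mathbb C$. All its poles are double and none is real. If $\mathcal X$ is a finite progression, the argument of Lemma 10 gives the binomial family. If it is a one-sided infinite progression, the absence of simple poles forces $p=0$, which gives the Poisson family. In the remaining case $V=1/p$, and the restrictions on the poles force $p$ to be constant. This is the normal family. ■

## 7 Conclusion

The Bernoulli and normal examples suggest that the leader only needs a little noise. Theorem 13 shows that on finite spaces this is exceptional: apart from multinomial factors, either no correction is needed or no fixed sequence of channels provides one. The flattened leader's use of the current estimate is therefore essential.

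The results for infinite spaces are less complete. They assume light noise, and they use the two-sided equality in the definition of optimality. We have not classified all one-parameter families with a restricted natural parameter, nor all multiparameter families with infinite support.
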